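\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\T{\mathcal T}
\def\K{\mathcal K}
\def\E{\mathcal E}
\def\Sg{\mathcal S}
\def\Hm{\mathcal H}
\def\phi{\varphi}
\def\epsilon{\varepsilon}

\begin{document}

\title[Sobolev regularity of the minimum time function]{Sobolev regularity\\ of the minimum time function\\ for generic sub-Riemannian control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the minimum time function of a smooth H\"ormander system, with an arbitrary closed target, is a Sobolev function away from the target. For two vector fields spanning a generic plane field in $\R^3$, we prove that it is locally in $W^{1,p}$ for all $p<3/2$. The exponent is sharp for each such system that is not everywhere contact. In any dimension, the function is locally in $W^{1,1}$, and locally Lipschitz outside a closed null set, provided that singular minimizers are strictly abnormal and of corank one, as happens generically. Real-analyticity cannot replace genericity: for a polynomial system in $\R^3$ the gradient need not be locally integrable. For real-analytic systems, the gradient still exists almost everywhere in dimension 4, but not always in dimension 5 or more.
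\end{abstract}

\maketitle

\section{Introduction}

Let $f_1,\ldots,f_m$ be smooth vector fields on $\R^n$ whose iterated Lie brackets span $\R^n$ at each point (H\"ormander's condition). Write $f_u=\sum_iu_if_i$ and consider the system
\begin{equation}\label{eq:sys}
y'(t)=f_{u(t)}(y(t)).
\end{equation}
Given a nonempty closed set $\K\subset\R^n$, the \emph{minimum time function} $\T=\T_\K$ assigns to $x$ the infimum of the times needed to steer $x$ to $\K$ by measurable controls with $|u|\le1$. We set $\Omega=\R^n\setminus\K$. The \emph{Lipschitz singular support} $\Sg$ is the set of points of $\Omega$ having no neighborhood on which $\T$ is Lipschitz. Gradients, function spaces and Hausdorff measures are always the Euclidean ones.

Albano, Basco and Cannarsa \cite{ABC} proved that, for real-analytic fields, $\Sg$ is empty when $n=2$ and has measure zero when $n=3$. They deduced that $\nabla\T$ exists almost everywhere in $\Omega$. Their theorem gives no bound for this gradient near $\Sg$, and the eikonal equation $\sum_i(f_i\cdot\nabla\T)^2=1$ controls only its horizontal components. This suggests the following question.
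\begin{quote}
\emph{Is $\nabla\T$ locally integrable in $\Omega$, and to what power? Is it the distributional gradient of $\T$?}
\end{quote}

We first describe the answer for two pointwise independent fields in $\R^3$. Set
\begin{equation}\label{eq:phi}
\phi=\det(f_1,f_2,[f_1,f_2]),\qquad \Phi=(\phi,f_1\phi,f_2\phi),
\end{equation}
and suppose that $0$ is a regular value of $\Phi$, which is a generic condition on the plane field. Then, for every closed target,
$$
\T\in W^{1,p}_{loc}(\Omega)\qquad\text{for all }p<3/2,
$$
and $\nabla\T$ is locally in weak $L^{3/2}$ (Theorem \ref{t:three}). For each such system, if $\phi$ vanishes somewhere, there is a compact target with $\nabla\T\notin L^{3/2}_{loc}(\Omega)$ (Theorem \ref{t:sharp}). Under the hypotheses of \cite{ABC} alone the answer is negative: for the fields $\partial_x+y^3\partial_w$ and $\partial_y$, the gradient may fail to be locally integrable (Theorem \ref{t:notbv}).

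In arbitrary dimension, suppose that all singular minimizers are strictly abnormal and of corank one, which is again generic \cite{CJT}. We show that $\T\in W^{1,1}_{loc}(\Omega)$ for every closed target, and that $\Sg$ has measure zero (Theorem \ref{t:generic}). The second assertion settles, for generic systems, the case $n>3$ left open in \cite{ABC}. For two vector fields of step at most three, without genericity assumptions, we obtain $\T\in BV_{loc}(\Omega)$ (Theorem \ref{t:bv}). In all these cases the coarea formula shows that almost every reachable set $\{\T\le\tau\}$ has locally finite perimeter. As a by-product, the almost everywhere differentiability of \cite{ABC} extends to real-analytic systems in dimension four, and no further (Theorem \ref{t:four}).

Most earlier results either exclude the singularities we study or restrict the target. The distance is locally Lipschitz off the diagonal if there are no singular minimizers \cite{CR}, if no minimizer satisfies the Goh condition \cite{AL}, or under a Morse index condition (see \cite{RR} for recent uniform estimates). This covers generic systems with $m\ge3$ \cite{CJT}. The new generic case of Theorem \ref{t:generic} is thus $m=2$, where singular minimizers persist under perturbation \cite{LS}.

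For a point target, Rifford \cite{R} proved that the endpoints of singular minimizers form a null set when minimizers have Goh-rank at most one. This includes generic distributions and distributions of corank two. He combines Lipschitz estimates along hypersurfaces with a one-dimensional argument across them, which gives no integral bound for the gradient. Partial regularity is also known for smooth targets \cite{ACS} and for targets with an interior sphere property \cite{N}. In the latter case the hypograph of $\T$ satisfies an exterior sphere condition, and this implies $BV$ regularity \cite{MNV}. Finally, Colombo, Nguyen and Nguyen \cite{CNN} proved $SBV$ regularity for linear systems and for some planar systems, with a point target. We share with them the idea of removing the singular part of $D\T$ by estimating $\Sg$.

Our starting point is that a Lipschitz estimate \emph{in an open cone of directions} survives near the singular trajectories considered here. It gives bounded variation. In the strictly abnormal case the graph of $\T$ also lies, locally, in finitely many semiconcave hypersurfaces, however rough the target is. Derridj's theorem on characteristic points \cite{D}, which could not be applied to the reachable sets in \cite{ABC}, then becomes available and rules out a Cantor part. The exponent $3/2$ comes from combining the cone estimate with a pointwise gradient bound. For $n\ge4$ we do not determine whether Theorem \ref{t:generic} holds with some exponent $p>1$.

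Section \ref{s:2} fixes notation and localizes the problem. Section \ref{s:3} contains the cone estimates, and Section \ref{s:4} derives a regularity criterion from them. The results announced above are proved in Section \ref{s:5}.

\section{Preliminaries}\label{s:2}

Smoothness and H\"ormander's condition are assumed throughout. The letters $c,C$ denote positive constants that may change from line to line. We refer to \cite{ABB} for basic sub-Riemannian geometry and to \cite{AFP} for $BV$ functions.

Let $d$ be the Carnot--Carath\'eodory distance. It induces the Euclidean topology, and $\T=d(\cdot,\K)$. In particular,
\begin{equation}\label{eq:lip}
|\T(x)-\T(y)|\le d(x,y).
\end{equation}
Let $L^2=L^2(0,1;\R^m)$, with norm $\|\cdot\|$. We denote by $\E_z(u)$ the value at time $1$ of the solution $y$ of \eqref{eq:sys} with $y(0)=z$. This map is smooth on an open subset of $\R^n\times L^2$. Since trajectories can be reversed and reparametrized,
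\begin{equation}\label{eq:epi}
\T(\E_z(u))\le\|u\|\qquad\text{if }z\in\K.
\end{equation}
An \emph{adjoint arc} is a solution of $p'=-Df_{u(t)}(y(t))^*p$. With the convention $[f,g]=Dg\,f-Df\,g$, it satisfies, for every smooth field $g$ and every $h\in L^2$,
\begin{equation}\label{eq:adj}
\frac d{dt}\,p\cdot g(y)=p\cdot[f_u,g](y),\qquad
p(1)\cdot D\E_z(u)h=\int_0^1p\cdot f_h(y)\,dt.
\end{equation}
Thus $p(1)$ is orthogonal to $\im D\E_z(u)$ if and only if $p\cdot f_i(y)\equiv0$ for all $i$. In particular, this image contains the vectors $f_i(\E_z(u))$.

\begin{definition}
A pair $(z,u)$ is \emph{minimizing} if $0<\|u\|=d(z,\E_z(u))$. It is \emph{optimal for} $x\in\Omega$ if $z\in\K$, $\E_z(u)=x$ and $\|u\|=\T(x)$.

A minimizing pair is \emph{regular} if $D\E_z(u)$ is onto, and \emph{singular} otherwise. It has \emph{corank one} if $\im D\E_z(u)=a^\perp$ for a unit vector $a$. A pair of corank one is called
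\begin{itemize}
\item \emph{strict} if $u\notin\im D\E_z(u)^*$, that is, if it is strictly abnormal;
\item \emph{nonflat} if the bilinear form $a\cdot D^2\E_z(u)$ has infinite rank.
\end{itemize}
\end{definition}

Optimal pairs are minimizing, and for a minimizing pair $|u(t)|$ is a.e.\ a positive constant. No completeness assumption will be needed, because of the following lemma.

\begin{lemma}\label{l:loc}
Let $x_0\in\Omega$. There are an open neighborhood $V$ of $x_0$ and a compact target $\K'$, disjoint from $\overline V$, such that $\T_\K-\T_{\K'}$ is constant on $V$ and the following holds for the target $\K'$. Every point of $V$ has an optimal pair. If $x_j\to x\in V$, any sequence of optimal pairs for the points $x_j$ has a subsequence converging in $\R^n\times L^2$ to an optimal pair for $x$. The corresponding trajectories can be confined to any prescribed neighborhood of $x_0$.
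\end{lemma}

\begin{proof}
Take $r<\T(x_0)$ so small that $Q=\{d(x_0,\cdot)\le4r\}$ is compact. Set
$$
\tau=\T(x_0)-r,\qquad \K'=\{\T\le\tau,\ d(x_0,\cdot)\le2r\},\qquad V=\{d(x_0,\cdot)<r/2\}.
$$
By \eqref{eq:lip}, $\T\le\tau+\T_{\K'}$, and $r/2<\T-\tau<3r/2$ on $V$. A nearly optimal trajectory from $x\in V$ to $\K$ is in $\K'$ at time $\tau$ before its arrival. Hence $\T=\tau+\T_{\K'}$ on $V$.

Suppose that $z_j\in\K'$, $\E_{z_j}(u_j)\to x\in V$ and $\|u_j\|\to\T_{\K'}(x)$. For large $j$ the trajectories stay in $Q$. Along a subsequence, $z_j\to z$, $u_j\rightharpoonup u$, and the trajectories converge uniformly, so $\E_z(u)=x$. By \eqref{eq:epi} and lower semicontinuity, $\|u\|=\lim\|u_j\|$. Thus $u_j\to u$ strongly and $(z,u)$ is optimal. This proves both existence and compactness.
\end{proof}

When proving a local statement near $x_0$, we shall always replace $\K$ by $\K'$ and work in $V$.

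We also need a version of Derridj's theorem \cite{D} for semiconcave graphs, which follows from the classical density argument. Here $\psi$ is \emph{semiconcave} if $\psi-C|\cdot|^2$ is concave for some $C$. We write $x=(x',x_n)$.

\begin{lemma}\label{l:der}
Let $\psi$ be semiconcave on an open ball of $\R^{n-1}$. The set of differentiability points $x'$ of $\psi$ such that $f_1,\ldots,f_m$ are tangent to the graph at $(x',\psi(x'))$ has measure zero.
\end{lemma}

\begin{proof}
Suppose that two smooth fields $X,Y$ are tangent to the graph above a measurable set $A$. By Alexandrov's theorem, almost every $x'\in A$ is a density point at which $\nabla\psi$ is differentiable, relative to its domain, with symmetric derivative. Let $q$ be the second order Taylor polynomial of $\psi$ at such a point, let $x=(x',\psi(x'))$, and put $\rho(y)=y_n-q(y')$. Then $X\rho(y',q(y'))=o(|y'-x'|)$ for $y'\in A$. So the restriction of $X\rho$ to $\{\rho=0\}$ has zero differential at $x$, and $YX\rho(x)=0$. Likewise $XY\rho(x)=0$. Hence $[X,Y]$ is tangent to the graph above almost every point of $A$. The conclusion follows by induction from H\"ormander's condition.
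\end{proof}

\section{Singular trajectories and cone estimates}\label{s:3}

For a unit vector $a$, consider the convex cone
$$
\Gamma(a)=\{v\in\R^n\mid a\cdot v\ge|v|/2\}.
$$
We begin with strict pairs. For a point target, the tangency of the level sets of $\T$ to $a^\perp$ was studied by Tr\'elat \cite{T}.

\begin{proposition}\label{p:strict}
Let $(z_0,u_0)$ be a strict optimal pair for $x_0$. Use orthonormal coordinates with $e_n=a$, for a suitable choice of the sign of $a$. Then there are $\delta>0$ and a semiconcave function $\psi$, defined near $(x_0',\T(x_0))\in\R^n$, such that for every optimal pair $(z,u)$ close to $(z_0,u_0)$, with endpoint $x$:
\begin{enumerate}
\item[(i)] $x_n=\psi(x',\T(x))$;
\item[(ii)] $\T(x+v)\le\T(x)$ for all $v\in\Gamma(a)$ with $|v|\le\delta$;
\item[(iii)] if $(z,u)$ is singular and $\psi(\cdot,\T(x))$ is differentiable at $x'$, then $f_1,\ldots,f_m$ are tangent to the graph of $\psi(\cdot,\T(x))$ at $x$.
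\end{enumerate}
\end{proposition}

\begin{proof}
By strictness, $u\mapsto(\E_{z_0}(u)',\|u\|)\in\R^n$ is a submersion at $u_0$. Let $N$ be the kernel of its differential and $\pi$ the orthogonal projection onto $N$. The map
$$
(z,u)\longmapsto(z,\xi,\eta),\qquad \xi=(\E_z(u)',\|u\|),\quad\eta=\pi(u-u_0),
$$
is a diffeomorphism from a neighborhood of $(z_0,u_0)$ onto a product of open balls $B_1\times B_2\times B_3$ centered at $(z_0,\xi_0,0)$. Write the last component of $\E_z(u)$ as $\Psi(z,\xi,\eta)$. Since $a\cdot D\E_{z_0}(u_0)=0$, we may take the balls so small that $|\nabla_\xi\Psi|\le1/2$ and that $\Psi$ and $D^2_\xi\Psi$ are bounded.

The function $\Psi(z_0,\xi_0,\cdot)$ is not constant on $B_3$. Otherwise each $\eta\in B_3$ would give an optimal pair for $x_0$. As $\dim N=\infty$, this would contradict the compactness in Lemma \ref{l:loc}. After changing the sign of $a$ if necessary, we find $\eta_1\in B_3$ and $w_*\in\R$ with
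$$
(x_0)_n<w_*<\Psi(z_0,\xi_0,\eta_1).
$$
Shrink $B_1$ and $B_2$ so that $\Psi(\cdot,\cdot,\eta_1)>w_*$, and define
$$
\psi(\xi)=\inf\{\Psi(z,\xi,\eta)\mid z\in\K\cap B_1,\ \eta\in B_3\}.
$$
This function is semiconcave and $\frac12$-Lipschitz on $B_2$. If $\psi(\xi)<w<w_*$, the intermediate value theorem in the variable $\eta$ gives $z\in\K\cap B_1$ and $\eta\in B_3$ with $\Psi(z,\xi,\eta)=w$. By \eqref{eq:epi}, the open set
$$
O=\{(y,t)\mid(y',t)\in B_2,\ \psi(y',t)<y_n<w_*\}
$$
is contained in $\epi\T$.

For an optimal pair close to $(z_0,u_0)$ we have $\psi(x',\T(x))\le x_n<w_*$. The point $(x,\T(x))$ is not interior to $\epi\T$, so it is not in $O$. This gives (i). If $v\in\Gamma(a)\setminus\{0\}$ is small, then $|v'|/2<v_n$ implies $(x+v,\T(x))\in O$, which gives (ii).

Finally, let $(z,\xi,\eta)$ correspond to $(z,u)$. By (i), $\Psi(z,\cdot,\T(x),\eta)$ touches $\psi(\cdot,\T(x))$ from above at $x'$. In the situation of (iii) the two graphs therefore have the same tangent hyperplane at $x$. This hyperplane is contained in $\im D\E_z(u)$, and equals it because the pair is singular. Hence it contains the vectors $f_i(x)$.
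\end{proof}

For nonflat pairs we use a one-sided form of the second order open mapping argument of \cite{AS,AL}.

\begin{proposition}\label{p:nonflat}
Let $(z_0,u_0)$ be a nonflat optimal pair. For a suitable sign of $a$ there are $C,\delta>0$ such that the endpoint $x$ of every optimal pair close to $(z_0,u_0)$ satisfies
\begin{equation}\label{eq:cone}
\T(x+v)\le\T(x)+C|v|\qquad\text{for }v\in\Gamma(a),\ |v|\le\delta.
\end{equation}
If instead $(z_0,u_0)$ is regular, the inequality holds for all $|v|\le\delta$.
\end{proposition}

\begin{proof}
The regular case follows from the implicit function theorem and \eqref{eq:epi}.

In the nonflat case, choose the sign of $a$ and a subspace $X\subset L^2$ of dimension $n+2$ on which $a\cdot D^2\E_{z_0}(u_0)$ is positive definite. Choose a subspace $Y$ that $D\E_{z_0}(u_0)$ maps isomorphically onto $a^\perp$. For a unit vector $h\in X$, define $L:\R\times Y\to\R^n$ by
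$$
L(t,\zeta)=\tfrac t2D^2\E_z(u)(h,h)+D\E_z(u)\zeta.
$$
At $(z_0,u_0)$ this map is invertible, $\|L^{-1}\|\le C$, and the first component of $L^{-1}v$ is at least $c|v|$ for $v\in\Gamma(a)$. The unit sphere of $X$ is compact, so the same holds for $(z,u)$ near $(z_0,u_0)$, with constants independent of $h$.

Given such an optimal pair, choose a unit vector $h\in X$ satisfying the $n+1$ linear conditions $D\E_z(u)h=0$ and $\langle u,h\rangle=0$. For small $t\ge0$ and $\zeta\in Y$,
\begin{gather*}
\E_z(u+\sqrt t\,h+\zeta)=x+L(t,\zeta)+R(t,\zeta),\qquad |R(t,\zeta)|\le C(t+\|\zeta\|)^{3/2},\\
\|u+\sqrt t\,h+\zeta\|\le\|u\|+C(t+\|\zeta\|).
\end{gather*}
Let $v\in\Gamma(a)$ be small. The closed ball of center $L^{-1}v$ and radius $c|v|$ lies in $\{t\ge0\}$, and $L^{-1}(v-R(\cdot))$ maps it continuously into itself. Brouwer's theorem gives a control with endpoint $x+v$ and norm at most $\T(x)+C|v|$.
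\end{proof}

The next criterion for nonflatness rests on the quantity that appears in the generalized Legendre condition \cite{AS}. When $m=2$ we write $f_{12}=[f_1,f_2]$. A point has \emph{step at most three} if $f_1,f_2,f_{12},[f_1,f_{12}],[f_2,f_{12}]$ span $\R^n$ there.

\begin{lemma}\label{l:leg}
Let $m=2$ and let $(z,u)$ be a singular minimizing pair. Then $f_1,f_2,f_{12}$ span $\R^n$ at no point of its trajectory. If the trajectory contains a point of step at most three, the pair has corank one and is nonflat.
\end{lemma}

\begin{proof}
Let $a\ne0$ be orthogonal to $\im D\E_z(u)$, and let $p$ be the adjoint arc with $p(1)=a$. Differentiating $p\cdot f_1=p\cdot f_2=0$ and using $u\neq0$ a.e., we get $p\cdot f_{12}\equiv0$. This proves the first assertion. With $b_j=p\cdot[f_j,f_{12}]$, a second differentiation gives $u_1b_1+u_2b_2=0$ a.e.

Let $I$ be a time interval on which the step is at most three. For a.e.\ $t\in I$, the vector $p(t)$ is orthogonal to $f_1,f_2,f_{12},[f_{u(t)},f_{12}]$, and these span a space of codimension at most one. So the corank is one. Moreover $(b_1,b_2)\ne0$ on $I$, whence
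\begin{equation}\label{eq:leg}
u_1b_2-u_2b_1\ne0\qquad\text{a.e. in }I.
\end{equation}

Let $x=\E_z(u)$ and let $P_t$ be the flow of \eqref{eq:sys} from time $t$ to time $1$. Fix $j\in\{1,2\}$ and set $g_t=(P_t)_*f_j$, a vector field near $x$. At Lebesgue points of $u$ we have $\partial_tg_t=(P_t)_*[f_{u(t)},f_j]$, in the $C^1$ sense. For a small scalar function $\eta$, the point $\E_z(u+\eta e_j)$ is the value at time $1$ of the solution of $q'=\eta(t)g_t(q)$, $q(0)=x$. Therefore
$$
a\cdot D^2\E_z(u)(\eta e_j,\eta e_j)=\int_0^1\!\!\int_0^1k(s,t)\eta(s)\eta(t)\,ds\,dt,
$$
where $k$ is continuous and symmetric, and $k(s,t)=a\cdot Dg_t(x)g_s(x)$ for $s\le t$.

Let $s$ be a Lebesgue point of $u$. Then $k(s,\cdot)$ is differentiable at every other Lebesgue point, while its right and left derivatives at $s$ differ by
$$
a\cdot[g_s,\partial_sg_s](x)=p(s)\cdot[f_j,[f_{u(s)},f_j]](y(s)).
$$
This number is $-u_2b_1$ for $j=1$ and $u_1b_2$ for $j=2$. By \eqref{eq:leg}, for one value of $j$ it is nonzero at infinitely many $s$. The corresponding functions $k(s,\cdot)$ are linearly independent, since each has a corner where the others are differentiable. Hence the kernel $k$ has infinite rank.
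\end{proof}

\section{A regularity criterion}\label{s:4}

\begin{theorem}\label{t:abs}
Suppose that, after the reduction of Lemma \ref{l:loc}, every optimal pair for $x_0$ is regular, strict or nonflat. Then there is an open ball $U$ centered at $x_0$ with the following properties.
\begin{enumerate}
\item[(i)] There are finitely many relatively closed sets $A_i$ covering $U$, unit vectors $a_i$, and $C>0$, such that
$$
\T(y)\le\T(x)+C|y-x|\qquad\text{if }x\in A_i,\ y\in U,\ y-x\in\Gamma(a_i).
$$
\item[(ii)] $\T\in BV(U)$, and $\T$ is differentiable a.e.\ in $U$.
\item[(iii)] If $\Hm^{n-1}(\Sg\cap U\cap\{\T=\tau\})=0$ for a.e.\ $\tau$, then $\T\in W^{1,1}(U)$ and $\Sg\cap U$ has measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each optimal pair for $x_0$ has a closed neighborhood on which Proposition \ref{p:strict} or Proposition \ref{p:nonflat} applies. For a regular pair, we take a neighborhood containing no singular pair and choose $a$ arbitrarily. By Lemma \ref{l:loc}, finitely many of these neighborhoods $\mathcal V_i$ contain all the optimal pairs of all the points of a small ball $U$. Let $A_i$ be the set of points of $U$ having an optimal pair in $\mathcal V_i$. It is relatively closed by the same lemma, and (i) holds if $U$ is small enough.

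(ii) For a large constant $M$, set
$$
G_i(y)=\min\Big\{M,\ \inf\{\T(x)-2Ca_i\cdot x\mid x\in A_i,\ y-x\in\Gamma(a_i)\}\Big\},\qquad y\in\R^n.
$$
By (i), $\T(y)\le G_i(y)+2Ca_i\cdot y$ on $U$, with equality on $A_i$. Thus
\begin{equation}\label{eq:min}
\T(y)=\min_i\,\big(G_i(y)+2Ca_i\cdot y\big),\qquad y\in U.
\end{equation}
Each $G_i$ is bounded and nonincreasing in the directions of $\Gamma(a_i)$. In suitable linear coordinates it is therefore nonincreasing in every variable. Such functions are measurable and differentiable a.e.\ \cite{CC}. They are also in $BV_{loc}$, because their partial derivatives are nonpositive distributions. So \eqref{eq:min} gives $\T\in BV(U)$. It also shows that $\limsup_{y\to x}|\T(y)-\T(x)|/|y-x|$ is finite for a.e.\ $x$, and Stepanov's theorem yields differentiability.

(iii) Since $\T$ is continuous, the reduced boundary of $\{\T>\tau\}$ lies in $\{\T=\tau\}$. The coarea formula for $BV$ functions gives
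$$
|D\T|(\Sg\cap U)\le\int\Hm^{n-1}(\Sg\cap U\cap\{\T=\tau\})\,d\tau=0.
$$
Outside the relatively closed set $\Sg$, the function $\T$ is locally Lipschitz. Hence $D\T$ is absolutely continuous, and $\nabla\T=0$ a.e.\ on $\Sg\cap U$. But $\T$ decreases at unit rate along an optimal trajectory, so $\nabla\T\ne0$ wherever it exists. By (ii), $\Sg\cap U$ is a null set.
\end{proof}

\begin{remark}\label{r:sing}
If all optimal pairs for $x_0$ are regular, the proof of (i) shows that $\T$ is Lipschitz near $x_0$. We recover the known fact that every point of $\Sg\cap V$ has a singular optimal pair.
\end{remark}

\section{Applications}\label{s:5}

Consider the assumption

\medskip
\noindent{\bf (G)} every singular minimizing pair has corank one and is strict.
\medskip

Chitour, Jean and Tr\'elat \cite[Section 2]{CJT} proved that, for a generic sub-Riemannian structure of rank $m\ge2$ in the Whitney $C^\infty$ topology, every nonconstant singular curve has corank one and is strictly abnormal. So (G) holds when $f_1,\ldots,f_m$ is an orthonormal frame of a generic structure.

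\begin{theorem}\label{t:generic}
Assume {\bf (G)} and let $\K\subset\R^n$ be any nonempty closed set. Then $\T\in W^{1,1}_{loc}(\Omega)$. Moreover, $\Sg$ has measure zero, and $\Hm^{n-1}(\Sg\cap\{\T=\tau\})=0$ for every $\tau>0$.
\end{theorem}

\begin{proof}
Take $U$ and $\mathcal V_i$ as in the proof of Theorem \ref{t:abs}, using Proposition \ref{p:strict} for all the singular pairs. Let $x\in\Sg\cap U$ with $\T(x)=\tau$. By Remark \ref{r:sing}, $x$ has a singular optimal pair, which lies in some $\mathcal V_i$ associated with a strict pair. In the corresponding coordinates, $x$ is on the graph of the Lipschitz semiconcave function $\psi_i(\cdot,\tau)$. Either this function is not differentiable at $x'$, or all the fields are tangent to its graph at $x$. By Rademacher's theorem and Lemma \ref{l:der}, such points form an $\Hm^{n-1}$-null set. Now apply Theorem \ref{t:abs}(iii).
\end{proof}

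Lemma \ref{l:leg} and Theorem \ref{t:abs}(ii) give at once the next result. It applies to Martinet, Engel and Cartan distributions with any metric.

\begin{theorem}\label{t:bv}
Let $m=2$ and suppose that every nonconstant trajectory contains a point of step at most three. Then, for every nonempty closed target, $\T\in BV_{loc}(\Omega)$ and $\T$ is differentiable a.e.\ in $\Omega$.
\end{theorem}

\subsection{The sharp exponent in dimension three}
Recall \eqref{eq:phi}. In this subsection we assume that

\medskip
\noindent{\bf (M)} $n=3$, $m=2$, the fields $f_1,f_2$ are pointwise independent, and $0$ is a regular value of $\Phi$.
\medskip

This condition depends only on the plane field, and it is generic by Thom's transversality theorem. It implies that $\nabla\phi\neq0$ on the Martinet surface $\Sigma=\{\phi=0\}$ and that the zeros of $\Phi$ are isolated. All other points have step at most three. We do not assume (G).

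\begin{theorem}\label{t:three}
Assume {\bf (M)} and let $\K$ be any nonempty closed set. Then $\T\in W^{1,p}_{loc}(\Omega)$ for $1\le p<3/2$. For each compact $Q\subset\Omega$ there is $C$ such that
\begin{equation}\label{eq:weak}
|\{x\in Q\mid|\nabla\T(x)|>\Lambda\}|\le C\Lambda^{-3/2}\qquad\text{for all }\Lambda>0.
\end{equation}
\end{theorem}

We first prove a pointwise bound. The idea is that too large a gradient would force the optimal trajectory to make small loops. Set $\mu=|f_1\phi|+|f_2\phi|$.

\begin{lemma}\label{l:point}
Every $x_0\in\Omega$ has a neighborhood in which
$$
|\nabla\T|\le C\big(\mu\,|\phi|^{-2}+|\phi|^{-3/2}\big)
$$
at all differentiability points of $\T$ outside $\Sigma$.
\end{lemma}

\begin{proof}
Let $Z$ be a smooth field with $\det(f_1,f_2,Z)=1$, so that $f_{12}-\phi Z$ is a combination of $f_1$ and $f_2$. Suppose that $\T$ is differentiable at $x$ and that $(z,u)$ is optimal for $x$. By \eqref{eq:epi}, $u$ minimizes $\|\cdot\|-\T\circ\E_z$. Differentiate, use \eqref{eq:adj}, and then reverse and rescale time. We obtain a unit speed minimizer starting at $x$, with an adjoint arc $p$ such that $p(0)=-\nabla\T(x)$, and with control
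$$
(\cos\theta,\sin\theta)=(p\cdot f_1,\,p\cdot f_2).
$$
Its length $\T(x)$ is bounded below near $x_0$. With $\lambda=p\cdot Z$, formula \eqref{eq:adj} gives
\begin{equation}\label{eq:theta}
\theta'=p\cdot f_{12}=\phi\lambda+O(1),\qquad|\lambda'|\le C(1+|\lambda|).
\end{equation}

Suppose that the lemma fails along a sequence $x_j\to x_0$. Let $\phi_j,\mu_j,\lambda_j$ be the initial values, and put $r_j=|\phi_j\lambda_j|^{-1}$. Then
$$
|\lambda_j|\to\infty,\qquad r_j\mu_j+r_j^2=o(|\phi_j|).
$$
By \eqref{eq:theta}, $r_j\theta'=\pm1+o(1)$ on $[0,4\pi r_j]$. After time is rescaled by $r_j$, a subsequence of the controls converges uniformly on $[0,4\pi]$ to $(\cos(\theta_0\pm t),\sin(\theta_0\pm t))$.

Use the chart $\Theta_j(\xi)=e^{\xi_2f_2}e^{\xi_1f_1}e^{\xi_3Z}(x_j)$. In it, $f_2=\partial_2$ and $f_1=(\alpha,\beta,b)$, with $(\alpha,\beta,b)=(1,0,0)$ on $\{\xi_2=0\}$. Also $\det D\Theta_j(0)=1$ and
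\begin{equation}\label{eq:b}
\phi\circ\Theta_j=-\alpha^2\,\partial_2(b/\alpha)\det D\Theta_j.
\end{equation}
Substitute $\xi=(r_j\eta_1,r_j\eta_2,-\phi_jr_j^2\eta_3)$. For bounded $\eta$,
$$
\phi\circ\Theta_j=\phi_j+O(r_j\mu_j+r_j^2)=\phi_j(1+o(1)),
$$
so $b=-\phi_j\xi_2(1+o(1))$. In the variables $\eta$, the fields $r_jf_1$ and $r_jf_2$ thus converge locally uniformly to the Heisenberg fields $\partial_1+\eta_2\partial_3$ and $\partial_2$. By Gronwall's lemma the endpoint maps converge, uniformly on uniformly bounded families of controls.

The limit trajectory projects onto a unit circle traversed twice. Its endpoint $P$ is also reached by lifting a circle of radius $\sqrt2$, which encloses the same signed area and has length $2\sqrt2\pi<3\pi$. The Heisenberg endpoint map is a submersion at every nonzero control. Hence it maps some compact three-dimensional family of bounded controls, of length less than $3\pi$, homeomorphically onto a closed ball centered at $P$. By Brouwer's theorem, for large $j$ the same family reaches a fixed neighborhood of $P$ in the $j$-th rescaled system. So the endpoints of a minimizing arc of length $4\pi r_j$ are at distance less than $3\pi r_j$, a contradiction.
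\end{proof}

\begin{proof}[Proof of Theorem \ref{t:three}]
By Lemma \ref{l:leg} and Remark \ref{r:sing}, all singular optimal pairs are nonflat and $\Sg\subset\Sigma$. The surface $\Sigma$ has locally finite area, so only countably many level sets of $\T$ meet it in a set of positive area. Theorem \ref{t:abs}(iii) gives $\T\in W^{1,1}_{loc}(\Omega)$. It remains to prove \eqref{eq:weak} near a point $x_0\in\Sigma\cap\Omega$, for large $\Lambda$.

\emph{Step 1: widening the cones.} Let $e$ be a unit normal to $f_1(x_0),f_2(x_0)$. In Theorem \ref{t:abs}(i) we can take every $a_i$ equal to $\pm e$, and we write $U=A_+\cup A_-$ accordingly. Let $\omega$ be the one-form that vanishes on $f_1,f_2$ and satisfies $\omega(e)=1$. For $x,y$ near $x_0$, the inverse function theorem gives $t\in\R$ and $v\in\R^2$ with
$$
y=e^{f_v}(x+te),\qquad|t|+|v|\le C|y-x|,\qquad|t-\omega_x(y-x)|\le C_0|y-x|^2.
$$
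Theorem \ref{t:abs}(i) and \eqref{eq:lip} then show that, for $x\in A_\pm$,
\begin{equation}\label{eq:par}
\pm\omega_x(y-x)\ge C_0|y-x|^2\quad\Longrightarrow\quad\T(y)\le\T(x)+C|y-x|.
\end{equation}
Up to constants, \eqref{eq:weak}, \eqref{eq:par} and Lemma \ref{l:point} are invariant under smooth changes of coordinates, with $\phi$ treated as a scalar function. We may thus assume that $x_0=0$ and $\phi=x_3$. Write $\omega=\sum\omega_i\,dx_i$. Both $|\omega_1|+|\omega_2|$ and $\mu$ are comparable to $|\omega\wedge d\phi|$. Hence
$$
\varrho=|x_3|+|\omega_1|+|\omega_2|
$$
is comparable to $|\Phi|$.

\emph{Step 2: the estimate on one ball.} Let $G_\Lambda$ be the set of differentiability points outside $\Sigma$ at which $|\nabla\T|>\Lambda$. Take $\bar x$ near $0$ with $r=\varrho(\bar x)\ge\Lambda^{-1/2}$, and let $B$ be the ball of center $\bar x$ and radius $\kappa r$. The constant $\kappa\le1/(8C_0)$ is chosen so small that $B$ lies in our neighborhood and that $x_3,\omega_1,\omega_2$ oscillate by at most $r/20$ on $B$. We claim that
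\begin{equation}\label{eq:ball}
|G_\Lambda\cap B|\le C\epsilon/\Lambda,\qquad\text{where }\epsilon=(r/\Lambda)^{1/2}+\Lambda^{-2/3}.
\end{equation}

Assume that $G_\Lambda\cap B$ is not empty. By Lemma \ref{l:point}, $|x_3|\le C\epsilon$ on this set. Since $\epsilon/r\le\Lambda^{-1/4}+\Lambda^{-1/6}$ is small, one of $|\omega_1|,|\omega_2|$ is at least $r/4$ on all of $B$, say $|\omega_1|$. The horizontal derivatives of $\T$ are bounded, so $d\T$ is a multiple of $\omega$ up to a bounded error. As $r\Lambda\ge\Lambda^{1/2}$, it follows that
$$
|\partial_1\T|\ge cr\Lambda\qquad\text{on }G_\Lambda\cap B.
$$

Let $I$ be a chord of $B$ parallel to the $x_1$-axis and not contained in $\Sigma$. For $x,y\in I$ we have $|\omega_x(y-x)|\ge r|y-x|/4\ge C_0|y-x|^2$. By \eqref{eq:par}, on each of the sets $I\cap A_\pm$ the function $\T$ is the sum of a monotone function and a linear function of slope $\pm C$. Since $\T$ is bounded,
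$$
\int_I|\partial_1\T|\,dx_1\le C.
$$
So $G_\Lambda\cap I$ has length at most $C/(r\Lambda)$. The chords that meet $G_\Lambda$ correspond to a set of $(x_2,x_3)$ of area at most $Cr\epsilon$. Fubini's theorem gives \eqref{eq:ball}.

\emph{Step 3: summation.} If $\Phi(0)\ne0$, apply \eqref{eq:ball} with $\bar x=0$. If $\Phi(0)=0$, then $\varrho(x)$ is comparable to $|x|$, by (M). The ball $\{|x|\le C\Lambda^{-1/2}\}$ has volume $C\Lambda^{-3/2}$. Each of the remaining $O(\log\Lambda)$ dyadic shells is covered by a bounded number of balls as in Step 2. These shells contribute at most
$$
C\sum_{k\ge0}2^{-k/2}\Lambda^{-3/2}+C\Lambda^{-5/3}\log\Lambda\le C\Lambda^{-3/2}.\qedhere
$$
\end{proof}

If $\Sigma$ is empty, $\T$ is locally Lipschitz in $\Omega$. In every other case the exponent cannot be improved.

\begin{theorem}\label{t:sharp}
Assume {\bf (M)} and $\Sigma\ne\emptyset$. Then there is a compact target for which $\nabla\T\notin L^{3/2}_{loc}(\Omega)$.
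\end{theorem}

\begin{proof}
Work near a point of $\Sigma$ where $\mu\ne0$. A point-dependent rotation of the frame does not change $d$, so we may assume that $f_1\phi=0$ and $f_2\phi\neq0$. Straighten $f_1$ on $\Sigma$ and extend the coordinates by the flow of $f_2$. Computing as in \eqref{eq:b}, we obtain coordinates $(x,y,w)$ in which $\Sigma=\{y=0\}$ and
$$
f_1=(1+O(y))\partial_x+O(y)\partial_y+y^2\beta\,\partial_w,\qquad f_2=\partial_y,
$$
with $\beta$ smooth and positive. We claim that, for points near the origin,
\begin{equation}\label{eq:ls}
d\big((\bar x,0,\bar w),(x,0,w)\big)\ge x-\bar x+c_0(\bar w-w)_+^{1/3}-(w-\bar w)_+^{1/2}.
\end{equation}

The proof adapts the minimality argument of Liu and Sussmann \cite{LS}. Consider a trajectory from the first point to the second, with $|u|\le1$ and small duration $\ell$. Put $E=\int_0^\ell(1-u_1)\,dt\le2\ell$ and $I=\int_0^\ell y^2\,dt$. Since $y(0)=0$ and $|y'|\le2$, we have $\max|y|^3\le CI$. Young's inequality gives
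$$
w-\bar w=\int_0^\ell y^2\beta u_1\,dt\ge cI-CI^{2/3}E\ge\tfrac c2I-CE^3.
$$
Thus $E\ge c(\bar w-w)_+^{1/3}$ and $I\le C((w-\bar w)_++E^3)$. For small $\ell$ we deduce that
$$
x-\bar x\le\ell-E+C\sqrt{\ell I}\le\ell-E/2+(w-\bar w)_+^{1/2},
$$
which proves \eqref{eq:ls}.

Let $\mathcal C\subset[0,h]$ be the symmetric Cantor set whose $k$-th generation consists of $2^k$ intervals of length $8^{-k}h$. Let $\sigma$ be its natural probability measure. For $w\in\mathcal C$, define
$$
g(w)=h^{1/2}\sigma([0,w])+\sum_{J\subset[0,w]}|J|^{1/2},
$$
where $J$ runs over the gaps of $\mathcal C$. The increment of $g$ across an interval of generation $k$ lies between $h^{1/2}2^{-k}$ and $Ch^{1/2}2^{-k}$. The gaps have full measure in $[0,h]$. Consequently, for $w<\bar w$ in $\mathcal C$,
\begin{equation}\label{eq:g}
(\bar w-w)^{1/2}\le g(\bar w)-g(w)\le Ch^{1/6}(\bar w-w)^{1/3}.
\end{equation}
Fix a small $\delta>0$, and then $h$ so small that $Ch^{1/6}\le c_0$ and $g<\delta$. Take
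$$
\K=\{(g(w),0,w)\mid w\in\mathcal C\}.
$$
By \eqref{eq:ls} and \eqref{eq:g}, the integral curves of $f_1$ issuing from $\K$ are optimal:
$$
\T(x,0,w)=x-g(w)\qquad\text{for }\delta\le x\le2\delta,\ w\in\mathcal C.
$$

Given a small $y\ne0$, choose $k$ with $4|y|\le h^{1/2}2^{-k}<8|y|$. By \eqref{eq:lip}, $|\T(x,y,w)-\T(x,0,w)|\le|y|$. So the Lipschitz function $\T(x,y,\cdot)$ changes by at least $h^{1/2}2^{-k-1}$ across each interval of generation $k$. H\"older's inequality yields
$$
\int_0^h|\partial_w\T|^{3/2}\,dw\ge2^k\big(h^{1/2}2^{-k-1}\big)^{3/2}\big(8^{-k}h\big)^{-1/2}\ge\frac c{|y|}.
$$
This holds for all $x\in[\delta,2\delta]$, and the integral in $y$ diverges.
\end{proof}

\subsection{Real-analytic systems}
A double zero of $\phi$ along a surface is already enough to destroy integrability.

\begin{theorem}\label{t:notbv}
For $f_1=\partial_x+y^3\partial_w$ and $f_2=\partial_y$ in $\R^3$, there is a closed target such that $\nabla\T\notin L^1_{loc}(\Omega)$. In particular, $\T\notin BV_{loc}(\Omega)$.
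\end{theorem}

\begin{proof}
For a small $\epsilon>0$, consider the Weierstrass function
$$
g(w)=\epsilon\sum_{j\ge0}4^{-j}\cos(8^jw).
$$
It satisfies $|g(w)-g(\bar w)|\le C\epsilon|w-\bar w|^{2/3}$. Let $\K=\{(g(w),0,w)\mid w\in\R\}$. We claim that
\begin{equation}\label{eq:wei}
0\le\T(x,y,w)-x+g(w)\le Cy^2\qquad\text{for }1\le x\le2,\ |y|\le1.
\end{equation}

For the upper bound, lift the segment from $(x,y)$ to $(x-\frac12,0)$. This takes time at most $\frac12+y^2$ and changes $w$ by at most $|y|^3$. Then follow $-f_1$ to the target.

For the lower bound, it suffices to consider trajectories from $(g(\bar w),0,\bar w)$ to $(x,y,w)$ of duration $\ell\le3$. We have $\ell=x-g(\bar w)+E$, where $E=\int_0^\ell(1-u_1)\,dt$. Since $u_2^2\le2(1-u_1)$, the second coordinate is bounded by $\sqrt{2\ell E}$ along the trajectory. Hence $|w-\bar w|\le CE^{3/2}$ and $|g(w)-g(\bar w)|\le C\epsilon E\le E$. This proves \eqref{eq:wei}.

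By Lemma \ref{l:leg} and Remark \ref{r:sing}, $\T$ is locally Lipschitz where $y\ne0$. Integration by parts and \eqref{eq:wei} give
$$
\int_0^{2\pi}|\partial_w\T|\,dw\ge8^j\Big|\int_0^{2\pi}\T\cos(8^jw)\,dw\Big|\ge8^j(\pi\epsilon4^{-j}-Cy^2).
$$
For small $y\neq0$, take the largest $j$ with $2Cy^2\le\pi\epsilon4^{-j}$. The right-hand side is then at least $c/|y|$, which is not integrable.
\end{proof}

We conclude by determining the dimensions in which real-analyticity guarantees at least the existence of the gradient. For $n\le3$ this is due to \cite{ABC}.

\begin{theorem}\label{t:four}
If $n=4$ and the fields are real-analytic, then $\T$ is differentiable a.e.\ in $\Omega$ for every nonempty closed target. For each $n\ge5$, there are a polynomial H\"ormander system and a closed target for which this fails.
\end{theorem}

\begin{proof}
Let $n=4$, and let $n_k$ be the dimension of the span of the brackets of length at most $k$. Outside a proper analytic set these numbers are constant, $n_1\ge2$, and they increase strictly until they reach $4$. Fix $x_0\in\Omega$ outside this null set. By Lemma \ref{l:loc}, only the structure near $x_0$ matters.

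Suppose that $n_2=4$. The distance of a complete structure of step at most two is locally Lipschitz off the diagonal (\cite{AL}; see also \cite[Theorem 5.11]{FR}). We can make a small ball around $x_0$ complete by enlarging the metric near its boundary. Hence $\T_{\K'}=\min_{z\in\K'}d(\cdot,z)$ is Lipschitz near $x_0$. If $n_2<4$, then $(n_1,n_2,n_3)=(2,3,4)$. We replace the fields by a local orthonormal frame and apply Lemma \ref{l:leg} and Theorem \ref{t:abs}(ii).

Now let $n\ge5$. Let $d_4$ be the distance of the Engel group, defined on $\R^4$ by $\partial_1$ and $\partial_2+q_1\partial_3+q_1^2\partial_4$. Its balls of radius $r$ have volume $Cr^7$. Forgetting $q_4$ gives the Heisenberg group, whose balls have volume $Cr^4$. For each $r=2^{-k}$ with $k\ge k_0$, cover $[0,1]^3$ by at most $Cr^{-4}$ Heisenberg balls of radius $r$, with centers $c_i$. Remove from $\R^4$ the open $d_4$-balls of radius $2r$ centered at the points $(c_i,w)$, where $w\in r^{5/2}\mathbb Z\cap[-2,3]$. The total volume removed is at most $C\sum_{k\ge k_0}2^{-k/2}$. For large $k_0$, the remaining closed set $F$ therefore meets $[0,1]^4$ in a set of positive measure.

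Let $q\in F\cap[0,1]^4$ and let $r$ be as above. Lift a path of length less than $r$ from the projection of $q$ to some $c_i$, and translate the lift in the direction $e_4$. We find $t$, with $|t|\le r^{5/2}$, such that $q+te_4$ is within distance $r$ of the center of a removed ball of radius $2r$. Thus $d_4(q+te_4,F)\ge r$.

Add the coordinate fields of $\R^{n-4}$ to the system and take $\K=F\times\{0\}$. Then $\T(q,s)=(d_4(q,F)^2+|s|^2)^{1/2}$. For $q$ as above and $s\ne0$, the difference quotient of $\T$ between $(q,s)$ and $(q+te_4,s)$ is at least $c(s)r^{-1/2}$. Letting $r\to0$, we see that $\T$ is not differentiable at $(q,s)$.
\end{proof}

\end{document}
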